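\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Local Convergence Orders of the Greedy Subspace Method for $\cL_\infty$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the greedy subspace method of Aliyev, Benner, Mengi, Schwerdtner and Voigt for the $\cL_\infty$-norm of $H(s)=C(s)D(s)^{-1}B(s)$. Their theorem gives the R-order $(1+\sqrt5)/2$ if the iterates converge to a nondegenerate maximizer with a simple singular value, and the reduced functions have three uniformly bounded derivatives on a real interval. Under the same assumptions we prove the R-order $1+\sqrt2$ for all single-input single-output descriptor systems, with no stability condition on the projections. For general $H$ with $B$, $C$, $D$, $D^{-1}$ analytic at the maximizer, we obtain this order, also at multiple singular values, if in addition the inverse of the projected middle factor at step $r$ has norm $\exp(O(a^r))$ with $a<(1+\sqrt5)/2$. Two infinite-dimensional examples show that neither the order $1+\sqrt2$ nor the range of $a$ can be improved.
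\end{abstract}

\section{Introduction}
This paper is about the speed of an iterative method for the quantity
\[
 \|H\|_{\cL_\infty}=\sup_{\omega\in\R}\sigma(\omega),\qquad \sigma(\omega):=\|H(\ri\omega)\|_2,\qquad H(s):=C(s)D(s)^{-1}B(s).
\]
The factors $B$, $C$, $D$ have sizes $n\times m$, $p\times n$, $n\times n$. Each is a finite sum of constant matrices multiplied by scalar functions that are meromorphic near $\ri\R$. We take $H$ to be analytic near $\ri\R$ and bounded on it. The basic instance is the transfer function $C(sE-A)^{-1}B$ of a descriptor system.

A subspace method stops after at most $n$ steps. To give its order a meaning, we prove bounds whose constants do not involve $n$. We also admit $n=\infty$, in which case the coefficients are bounded operators on a Hilbert space and inverses are required to be bounded. Errors $e_r$ have \emph{R-order at least} $\varrho$ if $\liminf_r(\log(1/e_r))^{1/r}\ge\varrho$. Throughout,
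\[
 \phi:=(1+\sqrt5)/2\approx1.618,\qquad \rho:=1+\sqrt2\approx2.414 .
\]

\subsection{Motivation}
The $\cL_\infty$-norm measures robustness of stability, and it is evaluated many times during the design of a robust controller. For large $n$, Aliyev, Benner, Mengi, Schwerdtner and Voigt \cite{ABMSV} replace $H$ by a small projected function $\widetilde H_r$, locate the frequency $\omega_{r+1}$ where $\widetilde H_r$ attains its norm, and enlarge the projection spaces so as to interpolate there. Each step costs one factorization of $D$, so the order of convergence governs the cost of an accurate result.

Let $\omega_*$ be a local maximizer of $\sigma$ and put $e_r:=|\omega_r-\omega_*|$. The main result of \cite{ABMSV}, Theorem 3.3, is the local estimate
\begin{equation}\label{eq:old}
 e_{r+1}\le\nu\,e_r\max\{e_{r-1},e_r\},
\end{equation}
which gives the R-order $\phi$ when $\omega_r\to\omega_*$. It requires that $\sigma(\omega_*)$ is simple, that $\sigma''(\omega_*)\ne0$, and that $\widetilde H_r$ obeys certain Lipschitz and derivative bounds. These bounds amount to the following condition.
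\begin{itemize}
\item[\bf(R)] The iterates lie in a compact interval $\cI$ with $\omega_*$ in its interior, and $\|\widetilde H_r^{(j)}(\ri\omega)\|_2\le\eta$ for all $r$, all $\omega\in\cI$ and $j=1,2,3$.
\end{itemize}
The proof of \eqref{eq:old} uses only the last two interpolation points, although the method keeps all of them. The obstacle to using the others is that two-sided projections can nearly break down. Then $\widetilde H_r$ has spurious poles close to $\ri\omega_*$, and these may cancel the zeros of the interpolation error. Condition (R) does not exclude such poles.

\subsection{Literature}
Small problems are solved by level-set methods \cite{BB,BS}. The method of \cite{ABMSV} combines interpolatory projections \cite{BG} with the greedy scheme for Hermitian eigenvalue optimization in \cite{KMMM}. A test for global optimality of its output is given in \cite{SMV}, and a superlinearly convergent extension to norm minimization in \cite{ABMV}.

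The result closest to ours is due to Kressner, Lu and Vandereycken \cite{KLV}. They prove the order $1+\sqrt2$ for the one-parameter Hermitian problem at a simple extreme eigenvalue; the nonsmooth case is studied in \cite{KM}. We take from \cite{KLV} the idea of exploiting all earlier iterates, and the recurrence behind the number $1+\sqrt2$. Related recurrences are classical for interpolatory line searches \cite{BBT}. The Hermitian problem is projected orthogonally, so breakdown plays no role there. For two-sided projections, quadratic convergence has been proved for a related eigenvalue method \cite{AMV}, which interpolates extra derivatives and assumes uniformly invertible projected pencils. We know of no order above $\phi$ for the method of \cite{ABMSV} itself.

We also use the Loewner form of a projected pencil \cite{MA} and standard identities for multipoint Pad\'e approximants \cite{BGM}. We derive them in the form needed.

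\subsection{Contributions and Outline}
We call $\omega_*$ \emph{nondegenerate} if $\sigma(\omega)\le\sigma(\omega_*)-c(\omega-\omega_*)^2$ near $\omega_*$ for some $c>0$. This holds under the assumptions of \cite{ABMSV}, and it allows multiple singular values. For iterates that satisfy (R) and converge to such a point, Theorem~\ref{thm:main} raises the R-order from $\phi$ to $\rho$ in two cases.

The first case, which is the principal result, covers all descriptor systems with $m=p=1$ and needs no further assumption. We do not rule out spurious poles. Instead, a bound on Loewner determinants shows that every slow step they cause has been paid for by earlier fast steps. The second case covers general $H$ whose factors and $D^{-1}$ are analytic at $\ri\omega_*$. It assumes that the projected inverses have norm $\exp(O(a^r))$ with $a<\phi$.

Section~\ref{sec:method} recalls the method and derives two basic estimates. Section~\ref{sec:rate} contains the rate analysis. Section~\ref{sec:examples} shows that $\rho$ is attained in both cases. It also gives a problem with $m=p=2$ and $a=\phi$ whose order is only $\phi$. Thus, for general $H$, no improvement of the order in \cite{ABMSV} is possible under (R) alone.

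\section{The Subspace Method}\label{sec:method}
Algorithm~\ref{alg} restates the method of \cite{ABMSV}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Choose $\omega_1\in\R$ and set $\cV_0=\cW_0=\{0\}$.
\FOR{$r=1,2,\dots$}
\STATE Evaluate $X\gets D^{-1}B$ and $Y\gets(CD^{-1})^*$ at $\ri\omega_r$.
\STATE If $m<p$, set $Y\gets YH(\ri\omega_r)$. If $m>p$, set $X\gets XH(\ri\omega_r)^*$.
\STATE $\cV_r\gets\cV_{r-1}+\Col(X)$ and $\cW_r\gets\cW_{r-1}+\Col(Y)$, with orthonormal bases $V_r$, $W_r$.
\STATE $\widetilde D_r\gets W_r^*DV_r$ and $\widetilde H_r\gets CV_r\widetilde D_r^{-1}W_r^*B$.
\STATE $\omega_{r+1}\gets$ a global maximizer of $\sigma_r(\omega):=\|\widetilde H_r(\ri\omega)\|_2$.
\ENDFOR
\end{algorithmic}
\caption{Greedy subspace method}\label{alg}
\end{algorithm}

We always assume that the method is well defined in the sense needed for the interpolation results of \cite{ABMSV}. That is, $\dim\cV_r=\dim\cW_r$, the function $\widetilde H_r$ is bounded on $\ri\R$, and at $\ri\omega_1,\dots,\ri\omega_r$ the factors are analytic and $D$, $\widetilde D_r$ are invertible. Once an iterate fails to enlarge the subspaces, the method is stationary. A \emph{run} consists of the iterates before this happens, so its members are distinct. All statements refer to iterates of the run.

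We may assume $m\le p$. Otherwise, replace $B,C,D$, as functions of the real frequency, by $C^*,B^*,D^*$; this only swaps $\cV_r$ and $\cW_r$. We write $F(z):=H(\ri z)$, $F_r(z):=\widetilde H_r(\ri z)$ and
\[
 Z_r:=F^*F-F_r^*F_r\quad\text{on }\R,\qquad
 \kappa_r:=\max\{1,\|\widetilde D_r(\ri\omega_{r+1})^{-1}\|_2\},
\]
with $\kappa_r=\infty$ if the inverse does not exist. Matrix norms are spectral norms.

\begin{lemma}\label{lem:interp}
\begin{enumerate}
\item[\bf(i)] For $k\le r$ we have $F_r(\omega_k)=F(\omega_k)$ and $Z_r(\omega_k)=Z_r'(\omega_k)=0$. If $m=p$, then also $F_r'(\omega_k)=F'(\omega_k)$.
\item[\bf(ii)] Let $B,C,D,D^{-1}$ be analytic and bounded on a disc about $\ri\omega_*$. There are $\delta_0,K>0$, depending only on the disc and the bounds, with the following property. If $\emptyset\ne J\subseteq\{1,\dots,r\}$ and $e_k\le\delta_0$ for $k\in J\cup\{r+1\}$, then at $\omega_{r+1}$
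\[
 \|Z_r\|+\|Z_r'\|\le K^{|J|}\kappa_r^3\big(\pi_J^2+|\pi_J\pi_J'|\big),\qquad \pi_J(\omega):=\prod_{k\in J}(\omega-\omega_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Regard all factors as functions of $\omega\in\R$, and put
\[
 X:=D^{-1}B,\quad Y_0:=(CD^{-1})^*,\quad Y:=Y_0F,\quad \Theta:=D-DV_r\widetilde D_r^{-1}W_r^*D .
\]
Then $F-F_r=Y_0^*\Theta X$, $\Theta V_r=0$ and $W_r^*\Theta=0$. The polynomial interpolants of $X$ and $Y$ at the points $\omega_k$, $k\in J$, have their columns in $\cV_r$ and $\cW_r$, respectively. The remainders are $\pi_JX_J$ and $\pi_JY_J$, where $X_J$, $Y_J$ are divided differences. Hence
\[
 F-F_r=\pi_J\,Y_0^*\Theta X_J,\qquad F^*(F-F_r)=\pi_J^2\,Y_J^*\Theta X_J ,
\]
and therefore
\begin{equation}\label{eq:Z}
 Z_r=\pi_J^2\Big(Y_J^*\Theta X_J+(Y_J^*\Theta X_J)^*-(Y_0^*\Theta X_J)^*(Y_0^*\Theta X_J)\Big).
\end{equation}
For (i), use these identities near $\omega_k$ with $J=\{k\}$. If $m=p$, then $Y_0$ can be treated like $Y$, so $F-F_r$ has a double zero.

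For (ii), note that $X$ and $Y$ extend holomorphically to a disc about $\omega_*$. By Cauchy's formula, $X_J$, $Y_J$ and their derivatives are bounded by $K^{|J|}$ on a smaller disc. At $\omega_{r+1}$ we have $\|\Theta\|\le K\kappa_r$ and $\|\Theta'\|\le K\kappa_r^2$. The claim follows from \eqref{eq:Z} after enlarging $K$.
\end{proof}

The next lemma converts a bound on $Z_r$ into a bound on the new error. As in \cite{BB}, analytic eigenvalue branches take care of multiple singular values.

\begin{lemma}\label{lem:max}
If $\omega_*$ is nondegenerate, there are $\delta_0,K>0$, depending only on $F$ near $\omega_*$, such that $e_{r+1}\le\delta_0$ implies
\[
 e_{r+1}\le K\big(\|Z_r(\omega_{r+1})\|+\|Z_r'(\omega_{r+1})\|\big).
\]
\end{lemma}

\begin{proof}
By Rellich's theorem \cite{Rel}, near $\omega_*$ we can write $G:=F^*F=U\diag(\lambda_j)U^*$ with $U$ unitary and $U,\lambda_j$ real analytic. Call $j$ active if $\lambda_j(\omega_*)=\sigma(\omega_*)^2$. Nondegeneracy gives $\lambda_j'(\omega_*)=0>\lambda_j''(\omega_*)$ for active $j$. So there are $g>0$ and $\delta_0\le1$ such that, for $|\omega-\omega_*|\le\delta_0$,
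\[
 -\operatorname{sign}(\omega-\omega_*)\lambda_j'(\omega)\ge g|\omega-\omega_*|\quad(j\text{ active}),\qquad
 \sigma(\omega)^2-\lambda_j(\omega)\ge g\quad(\text{otherwise}).
\]
From now on we evaluate at $\omega_{r+1}$. Put $\vartheta:=\|Z_r\|+\|Z_r'\|$. We may assume $\vartheta\le g/4$. Let $v$ be a unit eigenvector for the largest eigenvalue of $G_r:=G-Z_r$, and let $b:=U^*v$. Weyl's inequality gives $\|(G-\sigma^2I)v\|\le2\vartheta$. Thus the sum of $|b_j|^2$ over the inactive indices is at most $4\vartheta^2/g^2\le\vartheta/g\le1/4$.

The function $v^*G_r(\cdot)v$ is maximal at $\omega_{r+1}$, so $v^*G_r'v=0$. With $\Omega:=U'U^*$ we have $G'=U\diag(\lambda_j')U^*+\Omega G-G\Omega$ and $v^*(\Omega G_r-G_r\Omega)v=0$. Consequently,
\[
 \sum_j|b_j|^2\lambda_j'=v^*(Z_r'-\Omega Z_r+Z_r\Omega)v=O(\vartheta).
\]
The inactive terms on the left are $O(\vartheta)$. The active terms have a common sign, and their sum has modulus at least $\frac34g\,e_{r+1}$.
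\end{proof}

\section{Rate of Convergence Analysis}\label{sec:rate}
In this section $\omega_*$ is nondegenerate. We fix $\cI$, $\eta$ and an index $k_0\ge1$, and consider runs that satisfy (R). A \emph{constant} may depend on $\omega_*,\cI,\eta,k_0$, on a complex neighborhood of $\cI$ where $F$ is analytic and a bound for $F$ there, and on $\delta_0,K$ from Lemma~\ref{lem:max}. It does not depend on $n$, $r$ or the run. The letter $K$ stands for constants that may change from line to line.

We begin by extending \eqref{eq:old} to multiple singular values and to any two earlier iterates.

\begin{lemma}\label{lem:golden}
There are constants $\nu\ge1$ and $\delta>0$ such that $e_{r+1}\le\nu e_je_k$ whenever $j,k\le r$ are distinct and $e_j,e_k,e_{r+1}\le\delta$.
\end{lemma}

\begin{proof}
Let $e_j\le e_k$. By (R) and $F_r(\omega_1)=F(\omega_1)$, we have $\|Z_r'''\|\le K$ on $\cI$. For a unit vector $v$, the real function $f:=v^*Z_rv$ has double zeros at $\omega_j$ and $\omega_k$. Hence $|f'(t)|\le K|t-\omega_j||t-\omega_k|$ on $\cI$. Integrating from $\omega_j$ bounds $f(\omega_{r+1})$ as well, and Lemma~\ref{lem:max} gives
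\[
 e_{r+1}\le K(e_{r+1}+e_j)(e_{r+1}+e_k).
\]
If $2K\delta\le1/2$, this implies first $e_{r+1}\le e_j$ and then the claim.
\end{proof}

We decrease $\delta$ so that $\delta\le\delta_0$, $\nu\delta\le1/16$, $\nu^2\delta\le1$ and $[\omega_*-2\delta,\omega_*+2\delta]\subseteq\cI$. From now on the run is assumed to satisfy
\begin{equation}\label{eq:local}
 e_k\le\varepsilon\le\delta\qquad\text{for all }k\ge k_0 .
\end{equation}
Then
\begin{equation}\label{eq:decay}
 e_r\le e_k/16\qquad\text{for }r\ge k_0+2\text{ and all }k<r .
\end{equation}
Indeed, if $e_k\le\delta$, apply Lemma~\ref{lem:golden} to $k$ and one of $r-1$, $r-2$. If $e_k>\delta$, use $e_r\le\nu\delta^2$.

Runs with fewer than $k_0+2$ members need no analysis. In a longer run, \eqref{eq:decay} shows that only the last iterate can equal $\omega_*$. We discard such an iterate, so that all $e_k$ are positive. For $r\ge k_0$ define
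\[
 L_r:=\log\frac1{\nu e_r}\ge\frac12\log\frac1\varepsilon\ge1,\qquad S_r:=\sum_{k=k_0}^rL_k .
\]
Lemma~\ref{lem:golden} gives $L_{r+1}\ge L_r+L_{r-1}$ for $r>k_0$. Comparison with the Fibonacci numbers yields, for $r\ge k_0+2$,
\begin{equation}\label{eq:fib}
 L_r\ge\phi^{r-k-3}L_k\quad(k_0\le k\le r),\qquad S_r\le12L_r .
\end{equation}

\emph{In Lemmas~\ref{lem:pade}--\ref{lem:start} we assume that $m=p=1$, that $B$ and $C$ are constant, and that $D(s)=sE-A$.} Fix a contour around $\cI$, at constant distance from it, on and inside which $F$ is analytic. Put $\pi_r(z):=\prod_{k\le r}(z-\omega_k)$ and
\[
 M_r(z):=\left[\frac1{2\pi\ri}\oint\frac{(t-z)F(t)}{\pi_j(t)\pi_k(t)}\,\mathrm dt\right]_{j,k=1}^r,\qquad
 Q_r:=\det M_r,\qquad \Delta_r:=F_{r+1}-F_r .
\]

\begin{lemma}\label{lem:pade}
\begin{enumerate}
\item[\bf(i)] We have $F_r=P_r/Q_r$ with polynomials of degrees $\deg P_r<r$ and $\deg Q_r\le r$. Moreover, $Q_r(\omega_k)\ne0$ for $k\le r$.
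\item[\bf(ii)] There is a constant $K_0$ with $|Q_r|,|Q_r'|\le\exp(K_0r^2)$ within distance $1$ of $\cI$.
\item[\bf(iii)] With $y:=\omega_{r+1}$ and some $c_r\in\C\setminus\{0\}$,
\begin{align}
 Q_{r+1}(y)\,\pi_r(y)^2&=\Delta_r(y)\,Q_r(y)\ne0,\label{eq:pivot}\\
 \Delta_rQ_rQ_{r+1}=P_{r+1}Q_r-P_rQ_{r+1}&=c_r\pi_r^2 .\label{eq:diff}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Let $X$, $Y_0$ be as in the proof of Lemma~\ref{lem:interp}. The columns of $V:=[X(\omega_k)]_{k\le r}$ and $W:=[Y_0(\omega_k)]_{k\le r}$ are bases of $\cV_r$ and $\cW_r$. Since $(u-v)D(\ri z)=(z-v)D(\ri u)-(z-u)D(\ri v)$, we have
\[
 Y_0(u)^*D(\ri z)X(v)=\frac{(u-z)F(u)-(v-z)F(v)}{u-v}=\frac1{2\pi\ri}\oint\frac{(t-z)F(t)\,\mathrm dt}{(t-u)(t-v)} .
\]
By continuity the outer terms also agree for $u=v$. This describes the entries of $\widehat M_r(z):=W^*D(\ri z)V$. Now $1/\pi_j(t)$ is a real combination of the fractions $1/(t-\omega_k)$, $k\le j$, with last coefficient $1/\pi_{j-1}(\omega_j)$. So $M_r(z)$ represents $\widetilde D_r(\ri z)$ in other bases, and
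\begin{equation}\label{eq:scale}
 \det\widehat M_r=Q_r\prod_{j\le r}\pi_{j-1}(\omega_j)^2 .
\end{equation}
The claims follow from Cramer's rule and the invertibility of $\widetilde D_r(\ri\omega_k)$.

\textbf{(ii)} Within distance $2$ of $\cI$, the $(j,k)$ entry of $M_r$ is at most $K^{j+k}$ in modulus. Hence $|Q_r|\le r!\,K^{r(r+1)}$ there. Cauchy's estimate bounds $Q_r'$.

\textbf{(iii)} The Schur complement formula and continuity give, on $\cI$,
\[
 \det\begin{bmatrix}\widehat M_r(z)&W^*B\\ CV&F(z)\end{bmatrix}=\big(F(z)-F_r(z)\big)\det\widehat M_r(z).
\]
At $z=y$ the matrix on the left is $\widehat M_{r+1}(y)$, and $F(y)=F_{r+1}(y)$. Together with \eqref{eq:scale} and (i), this proves \eqref{eq:pivot}. The polynomial $P_{r+1}Q_r-P_rQ_{r+1}$ has degree at most $2r$. It has double zeros at $\omega_1,\dots,\omega_r$ by Lemma~\ref{lem:interp}(i), and it does not vanish at $y$. This proves \eqref{eq:diff}.
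\end{proof}

By \eqref{eq:diff}, the only zeros of $\Delta_r$ are the earlier iterates. A pole of $\Delta_r$ very close to $\omega_{r+1}$ therefore cannot be masked by a nearby zero, and (R) limits how close it can come. To quantify this, let
\[
 w_r:=\min\Big\{e_r/4,\ \operatorname{dist}\big(\omega_{r+1},\{z:Q_r(z)Q_{r+1}(z)=0\}\big)\Big\}>0 .
\]

\begin{lemma}\label{lem:pole}
Let $r\ge k_0+2$.
\begin{enumerate}
\item[\bf(i)] We have $e_{r+1}w_r\le Kr\,|\Delta_r(\omega_{r+1})|$.
\item[\bf(ii)] If $w_r<e_r/4$, then $e_{r+1}\le K^rw_r^2$.
\item[\bf(iii)] There is a constant $r_1\ge k_0+3$ such that $w_r\ge4e_{r+1}$ for $r\ge r_1-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=\omega_{r+1}$, $w=w_r$ and $Q=Q_rQ_{r+1}$. By \eqref{eq:decay}, we have $|y-\omega_k|\ge e_r/2\ge2w$ for all $k\le r$.

\textbf{(i)} The logarithmic derivative of \eqref{eq:diff} gives $|\Delta_r'(y)|\le(3r+1)|\Delta_r(y)|/w$. By Lemma~\ref{lem:interp}(i), the functions $F-F_r$ and $\Delta_r$ have the same value and derivative at $y$. Lemma~\ref{lem:max} and (R) thus give $e_{r+1}\le K(|\Delta_r(y)|+|\Delta_r'(y)|)$, and (i) follows.

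\textbf{(ii)} Here $Q$ has a zero $\zeta$ with $|\zeta-y|=w$ and none closer to $y$. Let $g$ be the quadratic Taylor polynomial of $\Delta_r$ at $y$. On $[y-w,y+w]\subseteq\cI$ we have $|\Delta_r-g|\le\eta w^3$ by (R), and $|Q|\le2^{2r+1}|Q(y)|$. So on this interval
\[
 |c_r\pi_r^2-gQ|\le2^{2r+1}\eta\,w^3|Q(y)| .
\]
The polynomial on the left has degree at most $2r+3$. By Bernstein's ellipse inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $3^d$ on the closed unit disc. Evaluation at $\zeta$ therefore gives $|c_r\pi_r(\zeta)^2|\le K^rw^3|Q(y)|$. Since $|\pi_r(\zeta)|\ge2^{-r}|\pi_r(y)|$, we obtain $|\Delta_r(y)|\le K^rw^3$. Now apply (i).

\textbf{(iii)} If $w=e_r/4$, use \eqref{eq:decay}. Otherwise use (ii), noting that by \eqref{eq:fib} we have $16K^re_{r+1}\le1$ once $r$ exceeds a constant.
\end{proof}

We measure the smallness of the determinants by
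\[
 T_r:=K_0r^2-\log|Q_r(\omega_r)|\ge0,
\]
and we put $U_r:=\log(1/w_r)$. The next lemma links these numbers to the errors.

\begin{lemma}\label{lem:balance}
For $r\ge r_1$ we have
\begin{equation}\label{eq:balance}
 T_{r+1}\le T_r+L_{r+1}+U_r-2S_r+Kr ,
\end{equation}
and at least one of the following alternatives holds:
\[
 \textup{(A)}\quad U_r\le L_r+K,\qquad\qquad
 \textup{(B)}\quad U_r\le T_{r+1}\ \text{ and }\ 2U_r\le L_{r+1}+Kr .
\]
\end{lemma}

\begin{proof}
Let $y=\omega_{r+1}$. The zeros of $Q_r$ are at distance at least $w_{r-1}\ge4e_r$ from $\omega_r$, whereas $|y-\omega_r|\le2e_r$. Hence $|Q_r(y)|\ge2^{-r}|Q_r(\omega_r)|$, and these zeros are at distance at least $2e_r$ from $y$. By \eqref{eq:decay}, $\pi_r(y)^2\le K^r\exp(-2S_r)$. Inserting these bounds and Lemma~\ref{lem:pole}(i) into \eqref{eq:pivot} gives \eqref{eq:balance}.

If $w_r=e_r/4$, then (A) holds. Otherwise, a zero at distance $w_r$ from $y$ exists, and it must belong to $Q_{r+1}$. Lemma~\ref{lem:pade}(ii) then gives $|Q_{r+1}(y)|\le w_r\exp(K_0(r+1)^2)$, that is, $U_r\le T_{r+1}$. The other inequality in (B) is Lemma~\ref{lem:pole}(ii).
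\end{proof}

To obtain constants that do not depend on the run, we must also bound $T_{r_1}$.

\begin{lemma}\label{lem:start}
We have $T_{r_1}\le KL_{r_1}$.
\end{lemma}

\begin{proof}
Write $k=r_1$, which is a constant. The norm of a polynomial is the sum of the moduli of its coefficients. For $\alpha\in\C^k$, put $\beta:=M_k(\omega_k)\alpha$ and $q:=\sum_j\alpha_j\pi_k/\pi_j$. The polynomials $\pi_k/\pi_j$ are monic of degrees $k-j$ with zeros in $\cI$, so $\|\alpha\|\le K\|q\|$. Moreover,
\[
 \beta_j=\frac1{2\pi\ri}\oint\frac{F(t)q(t)}{\pi_{k-1}(t)\pi_j(t)}\,\mathrm dt
\]
is the divided difference of $Fq$ at the zeros of $\pi_{k-1}\pi_j$. Newton's formula at the nodes $\omega_1,\dots,\omega_{k-1},\omega_1,\dots,\omega_k$ thus reads
\[
 Fq\equiv\tilde q+b\pmod{\pi_{k-1}\pi_k},\qquad \deg\tilde q\le k-2,\qquad b:=\pi_{k-1}\sum_{j=1}^k\beta_j\pi_{j-1}.
\]
Let $l\in\{k-1,k\}$. Since $Q_lF\equiv P_l\pmod{\pi_l^2}$, we get $P_lq-Q_l\tilde q\equiv Q_lb\pmod{\pi_{k-1}\pi_l}$. The left side has degree at most $k+l-2$, so it is the remainder of $Q_lb$ on division by $\pi_{k-1}\pi_l$. Its norm is therefore at most $K\|Q_l\|\|\beta\|$. By \eqref{eq:diff},
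\[
 c_{k-1}\pi_{k-1}^2q=Q_{k-1}(P_kq-Q_k\tilde q)-Q_k(P_{k-1}q-Q_{k-1}\tilde q),
\]
and so $|c_{k-1}|\|\alpha\|\le K\|Q_{k-1}\|\|Q_k\|\|\beta\|$.

The zeros of $Q_l$ are at distance at least $w_{k-1}\ge e_k$ from $\omega_k$, whence $\|Q_l\|\le Ke_k^{-k}|Q_l(\omega_k)|$. Also, \eqref{eq:diff} and Lemma~\ref{lem:pole}(i) give $e_k^2|Q_{k-1}(\omega_k)Q_k(\omega_k)|\le K|c_{k-1}|$. Altogether $\|\alpha\|\le Ke_k^{-2k-2}\|\beta\|$. This bounds every singular value of $M_k(\omega_k)$ from below, and so $|Q_k(\omega_k)|\ge(e_k^{2k+2}/K)^k$.
\end{proof}

We now return to general $H$ and state the main result.

\begin{theorem}[Local R-order $1+\sqrt2$]\label{thm:main}
Let $\omega_*$ be a nondegenerate local maximizer of $\sigma$, where $\sigma(\omega_*)$ may be multiple. Let $\cI$, $\eta$ and $k_0$ be given, and consider the runs of Algorithm~\ref{alg} that satisfy \textup{(R)}. Assume one of the following.
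\begin{enumerate}
\item[\bf(a)] We have $m=p=1$, the factors $B$, $C$ are constant, and $D(s)=sE-A$.
\item[\bf(b)] The functions $B,C,D,D^{-1}$ are analytic at $\ri\omega_*$, and the runs satisfy $\log\kappa_r\le\mu a^r$ for $r\ge k_0$, with given $\mu>0$ and $1<a<\phi$.
\end{enumerate}
Then there are constants $\delta,c>0$ such that, if $|\omega_k-\omega_*|\le\varepsilon\le\delta$ for all $k\ge k_0$, then
\[
 |\omega_r-\omega_*|\le\varepsilon^{\,c\,(1+\sqrt2)^r}\qquad\text{for all }r\ge k_0 .
\]
In case \textup{(b)}, the constants may also depend on $\mu$, $a$ and the constants of Lemma~\ref{lem:interp}\textup{(ii)}. In both cases they are independent of $n$, $r$, $\varepsilon$ and $\omega_1$. In particular, each of these runs that is infinite and converges to $\omega_*$ has R-order at least $1+\sqrt2$.
\end{theorem}

\begin{proof}
Put $\Phi_r:=S_r+S_{r-1}/\rho$ and $u_r:=L_{r+1}+L_r-2S_r$. Since $\rho-1/\rho=2$,
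\begin{equation}\label{eq:Phi}
 \Phi_{r+1}=\rho\,\Phi_r+u_r .
\end{equation}
The first two parts of the proof construct numbers $\Psi_r$, $r\ge r_1$, such that
\begin{equation}\label{eq:Psi}
 \Psi_{r+1}\ge\rho\Psi_r-K_1a^r,\qquad \tfrac14S_r-K_1(L_{r_1}+r^2)\le\Psi_r\le2S_r
\end{equation}
for a constant $K_1$. Here $a:=3/2$ in case (a), and $r_1:=k_0+2$ in case (b). The third part deduces the rate from \eqref{eq:Psi}.

\emph{Part 1: Case (b).} Decrease $\delta$ so that Lemma~\ref{lem:interp}(ii) applies with $J=\{k_0,\dots,r\}$. By \eqref{eq:decay}, we have $|\omega_{r+1}-\omega_k|\le2e_k$ and $e_r\le e_k$ for $k\in J$. Lemmas~\ref{lem:interp}(ii) and~\ref{lem:max} give
\[
 e_{r+1}\le K^r\kappa_r^3\,e_r\prod_{k=k_0}^{r-1}e_k^2 .
\]
Thus $u_r\ge-Kr-3\mu a^r$, and $\Psi_r:=\Phi_r$ satisfies \eqref{eq:Psi}.

\emph{Part 2: Case (a).} We write $x\succeq x'$ for $x\ge x'-Kr$. Define
\[
 N_r:=\max\{0,\,S_r-2L_r\},\qquad \Psi_r:=\Phi_r-\frac{T_r}2-\frac{N_r}{2\rho}.
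\]
Inequality \eqref{eq:balance} says that
\begin{equation}\label{eq:u1}
 u_r\succeq T_{r+1}-T_r+L_r-U_r .
\end{equation}
We claim that
\begin{equation}\label{eq:u2}
 u_r\succeq-T_r\qquad\text{and}\qquad u_r\succeq\tfrac12T_{r+1}-T_r-\tfrac12N_r .
\end{equation}
Under alternative (A) of Lemma~\ref{lem:balance}, we have $u_r\succeq T_{r+1}-T_r$, which implies both claims. Under (B), the first claim follows from \eqref{eq:u1} and $U_r\le T_{r+1}$. For the second, (B) gives $u_r\succeq2U_r+L_r-2S_r$. We add $1/4$ of this inequality to $3/4$ of \eqref{eq:u1} and obtain
\[
 u_r\succeq\tfrac34T_{r+1}-\tfrac14U_r-\tfrac34T_r-\tfrac12(S_r-2L_r)\ge\tfrac12T_{r+1}-T_r-\tfrac12N_r .
\]
This proves \eqref{eq:u2}.

Next, $S_{r+1}-2L_{r+1}=-u_r-S_{r-1}\le-u_r$. So the first inequality in \eqref{eq:u2} and $T_r\ge0$ give $T_r\succeq N_{r+1}$. The second inequality, \eqref{eq:Phi} and $\rho-2=1/\rho$ now yield
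\[
 \Psi_{r+1}-\rho\Psi_r=u_r-\frac{T_{r+1}}2+\frac{\rho T_r}2-\frac{N_{r+1}}{2\rho}+\frac{N_r}2\succeq\frac{T_r-N_{r+1}}{2\rho}\succeq0 .
\]
This is the recursion in \eqref{eq:Psi}.

The bound $\Psi_r\le2S_r$ is clear. Under either alternative $U_r\le L_r+\frac12L_{r+1}+Kr$, so \eqref{eq:balance} gives $T_{r+1}\le T_r+\frac32L_{r+1}+Kr$. Summing and using Lemma~\ref{lem:start}, we get $T_r\le\frac32S_r+K(L_{r_1}+r^2)$. Finally, $N_r\le S_{r-1}$ implies $\Psi_r\ge S_r-T_r/2$, and the lower bound in \eqref{eq:Psi} follows.

\emph{Part 3: The rate.} The numbers $\widehat\Psi_r:=\Psi_r-K_1a^r/(\rho-a)$ satisfy $\widehat\Psi_{r+1}\ge\rho\widehat\Psi_r$. By \eqref{eq:fib}, $S_r\ge\phi^{r-r_1-3}L_{r_1}$. Since $L_{r_1}\ge1$ and $a<\phi$, there is a constant $r_2\ge r_1$ such that $\widehat\Psi_{r_2}\ge S_{r_2}/8$ in every run that reaches this index. For $r\ge r_2$ we conclude from \eqref{eq:fib} that
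\[
 24\log\frac1{e_r}\ge24L_r\ge2S_r\ge\widehat\Psi_r\ge\frac{\rho^{r-r_2}}{16}\log\frac1\varepsilon .
\]
This is the assertion with $c=\rho^{-r_2}/384$. For $k_0\le r<r_2$ it follows from $e_r\le\varepsilon$.
\end{proof}

\section{Sharpness Examples}\label{sec:examples}
Both examples have $n=\infty$ and $\omega_*=0$, and involve a sufficiently small parameter $\tau>0$. In this section $K$ and the constants in $O(\cdot)$ are absolute, unless they carry the subscript $\tau$.

\subsection{A Descriptor System of Order Exactly $1+\sqrt2$}
On $L^2((0,\pi),\mathrm d\theta/\pi)$, let $D(s)$ be multiplication by $s+t$, where $t:=1+\tau\cos\theta$. Let $B$ be the constant function $1$ and $C:=B^*$. With $t_\pm:=1\pm\tau$,
\[
 H(s)=\big((s+t_-)(s+t_+)\big)^{-1/2},\qquad \sigma(\omega)^{-4}=(\omega^2+t_-^2)(\omega^2+t_+^2).
\]

\begin{theorem}\label{thm:sharp}
For this system, each $\omega_1$ with $0<|\omega_1|\le\tau$ starts an infinite run that converges to $0$ and satisfies \textup{(R)} and $\kappa_r\le2$. With $\gamma:=\tau/(2t_-t_+)$,
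\begin{equation}\label{eq:exact}
 \omega_{r+1}=4(-\gamma^2)^r\,\omega_r\prod_{k<r}\omega_k^2\;\big(1+O(\tau)\big).
\end{equation}
In particular $e_r\ge e_1^{K_\tau\rho^r}$, so the order in Theorem~\ref{thm:main} is optimal in both cases.
\end{theorem}

\begin{proof}
Assume inductively that $0<e_k\le\tau e_{k-1}$ for $2\le k\le r$. Let $\Pi:=\prod_{k\le r}(t+\ri\omega_k)$. The spaces $\cV_r$ and $\cW_r$ consist of the functions $v=q(t)/\Pi$ and $w=q(t)/\overline\Pi$ with $\deg q<r$. Since $\arg\Pi=O(\tau)$, taking the same $q$ in both gives
\[
 w^*D(\ri\omega)v=\int_0^\pi\frac{(\ri\omega+t)|q(t)|^2}{\Pi^2}\,\frac{\mathrm d\theta}\pi=(1+\ri\omega)(1+O(\tau))\|v\|\|w\| .
\]
Hence $\|\widetilde D_r(\ri\omega)^{-1}\|\le2$ on $\R$.

Put $\psi(z):=\sqrt{(\ri z+t_-)/(\ri z+t_+)}$ and $\psi_k:=\psi(\omega_k)$. We claim that
\[
 F_r=F\,\frac{1-b_r}{1+b_r},\qquad b_r:=\prod_{k\le r}\Big(\frac{\psi-\psi_k}{\psi+\psi_k}\Big)^2 .
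\]
To see this, write $\prod_k(\psi+\psi_k)^2=A_0(\psi^2)+\psi A_1(\psi^2)$ with $\deg A_0=r>\deg A_1$. The right side of the claim equals $A_1(\psi^2)/((\ri z+t_+)A_0(\psi^2))$. Like $F_r$, this is a rational function of type $(r-1,r)$ that matches $F$ and $F'$ at $r$ points. So the two functions coincide.

In the strip $|\Imag z|\le1/2$ we have $\psi=1+O(\tau)$ and $b_r=O(\tau^2)$. Cauchy's estimates give (R). They also show that $g_r:=\log\frac{1-b_r}{1+b_r}$ and $g_r''$ are $O(\tau^2)$ on $\R$. Since $\log\sigma_r=\log\sigma+\Real g_r$, a maximizer $y$ of $\sigma_r$ satisfies $y=O(\tau)$ and
\[
 y\,(1+O(\tau))=\Real g_r'(y),\qquad\text{where}\quad g_r'=-2b_r'/(1-b_r^2).
\]
As $g_r'(\omega_r)=0$, we get $|y|\le K\tau^2(|y|+e_r)$, and hence $|y|\le\tau e_r$. For $z$ near $0$,
\[
 \frac{\psi-\psi_k}{\psi+\psi_k}=\frac{2\tau\ri\,(z-\omega_k)}{(\ri z+t_+)(\ri\omega_k+t_+)(\psi+\psi_k)^2}=\ri\gamma(z-\omega_k)\big(1+O(|z|+e_k)\big),
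\]
and the logarithmic derivative of this function is $1/(z-\omega_k)+O(1)$. The geometric decay of $e_1,\dots,e_r,|y|$ therefore yields
\[
 b_r(y)=(-\gamma^2)^r\prod_{k\le r}\omega_k^2\;(1+O(\tau)),\qquad \frac{b_r'(y)}{b_r(y)}=-\frac2{\omega_r}(1+O(\tau)).
\]
This proves \eqref{eq:exact}. In particular $y\ne0$, which completes the induction.

Finally, form $\Phi_r$ and $u_r$ from $L_k=\log(1/e_k)$, $k\ge1$. By \eqref{eq:exact}, $u_r\le K_\tau r$. So \eqref{eq:Phi} gives $L_r\le\Phi_r\le K_\tau\rho^rL_1$.
\end{proof}

\subsection{Limitations for General $\cL_\infty$-Functions}
The next result shows that the growth condition in Theorem~\ref{thm:main}(b) can neither be dropped nor be relaxed to $a=\phi$.

\begin{theorem}\label{thm:counter}
There is a problem with $m=p=2$ and $n=\infty$ that has the following properties. The functions $B,C,D,D^{-1}$ are analytic on $\ri\R$. The point $\omega_*=0$ maximizes $\sigma$, the singular value $\sigma(0)$ is simple, and $\sigma''(0)<0$. Some infinite run satisfies \textup{(R)} and $\log\kappa_r=O_\tau(\phi^r)$, while $\phi^{-r}\log(1/e_r)$ stays between two positive numbers.
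\end{theorem}

\begin{proof}
We use the variable $z=\tau\tanh\omega$. All factors will be polynomials in $z$, hence meromorphic in $s=\ri\omega$. The change of variable affects neither (R) nor the claimed rate. The iterates in this variable are $x_1:=\tau^2,x_2,x_3,\dots$, and we put $x_0:=\tau$ and $\pi_r(z):=\prod_{k=1}^r(z-x_k)$.

\emph{Part 1: The system.} Let $h:=1-z^2$. For $r\ge2$ define $v_r>0$, $\gamma_r$ and $\Lambda_r$ by
\[
 v_r^2:=\frac{\pi_{r-2}(0)^2}{x_{r-1}^3},\qquad \gamma_r:=(z^2+x_{r-1}^2)^2(z^2+v_r^2),\qquad
 \Lambda_r:=\begin{bmatrix}\gamma_r&-1\\1&0\end{bmatrix}.
\]
On $\ell^2$ with basis $\mathbf u_0,\mathbf u_1,\dots$, define $\mathsf J\mathbf u_{j-1}:=\mathbf u_{j-1}-(z-x_j)\mathbf u_j$. We form two scalar systems, called the even and the odd channel, with the factors
\[
 D=\mathsf J^T\Lambda\mathsf J,\qquad B=\mathsf J^T\Lambda\mathbf u_0,\qquad C=\mathbf u_0^T\Lambda\mathsf J .
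\]
Here $\Lambda=h\oplus\Lambda_2\oplus\Lambda_4\oplus\cdots$ in the even channel and $\Lambda=h\oplus\tau\oplus\Lambda_3\oplus\Lambda_5\oplus\cdots$ in the odd one. Both have the transfer function $h$. The full system is their direct sum, with inputs and outputs multiplied by $\mathsf T:=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Thus $H=h\mathsf T^2$, with singular values $9h$ and $h$.

In each channel, $D^{-1}B=(CD^{-1})^*=\sum_j\pi_j(z)\mathbf u_j$ for real $z$. So after $r$ steps each channel is projected on both sides onto the span of $\mathbf u_0,\dots,\mathbf u_{r-1}$. If $z$ is not a node, $\mathsf J$ maps this span onto the orthogonal complement of $\xi:=(1/\pi_j)_{j=0}^r$ in $\C^{r+1}$. Let $\Lambda_{[r]}$ be the leading section of $\Lambda$ of size $r+1$. By the Cauchy--Binet formula, the projected middle factor has determinant $\pi_r^2\det\Lambda_{[r]}\cdot\xi^T\Lambda_{[r]}^{-1}\xi$. The image $\mathbf u$ of the reduced state under $\mathsf J$ satisfies $\xi^T\mathbf u=0$ and $\Lambda_{[r]}(\mathbf u_0-\mathbf u)=\lambda\xi$ for a scalar $\lambda$. The first component shows that $\lambda$ is the error of the reduced channel, and hence this error is $1/(\xi^T\Lambda_{[r]}^{-1}\xi)$.

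To evaluate it, set $\Gamma_0:=1/h$, $\Gamma_1:=1/\tau+(z-x_1)^2/h$ and
\begin{equation}\label{eq:Gamma}
 \Gamma_r:=\gamma_r+(z-x_r)^2(z-x_{r-1})^2\,\Gamma_{r-2}\qquad(r\ge2).
\end{equation}
Since $\Lambda_r^{-1}=\left[\begin{smallmatrix}0&1\\-1&\gamma_r\end{smallmatrix}\right]$, the errors in the channel with the parity of $r$ and in the other channel are, respectively,
\[
 E_r=\frac{\pi_r^2}{\Gamma_r},\qquad \widehat E_r=\frac{\gamma_{r+1}\pi_r^2}{1+\gamma_{r+1}(z-x_r)^2\Gamma_{r-1}} .
\]
Up to a factor $h$ or $\tau h$, the two denominators are the determinants of the projected middle factors. They are positive on $[-\tau,\tau]$, so the method is well defined. Both errors lie in $[0,h]$ there. They depend only on $x_0,\dots,x_r$, so we can define $x_{r+1}$ recursively as a maximizer of $\sigma_r$.

\emph{Part 2: The iterates.} We show by induction that
\begin{equation}\label{eq:slow}
 x_{r+1}=\tfrac12x_rx_{r-1}(1+O(\tau)).
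\end{equation}
The induction hypothesis gives $0<x_k\le\tau x_{k-1}$ for $1\le k\le r$. For $2\le k\le r$ it also gives $x_k\le|\pi_{k-2}(0)|$, and so $x_k\le\tau v_k$.

Put $g_k:=\pi_{k-1}(0)^2/x_{k-1}$. On the complex disc $|z|\le2x_k$ we have $\gamma_k=g_k(1+O(\tau))$ for $k\ge2$. We also have $\Gamma_k=g_k(1+O(\tau))$ there. This is immediate for $k=1,2$. For $k\ge3$ it follows from $|\Gamma_{k-2}|\le2g_{k-2}$, because the last term in \eqref{eq:Gamma} is then $O(x_k^2x_{k-1}^2g_{k-2})=O(\tau^6g_k)$. Consequently, on $|z|\le2x_r$,
\[
 E_r=x_{r-1}(z-x_r)^2(1+O(\tau)).
\]
On the same disc $\gamma_{r+1}\pi_r^2=O(x_r^3)$. The denominator of $\widehat E_r$ equals $1+\gamma_{r+1}\pi_r^2/E_{r-1}=1+O(\tau)$, where $E_0:=h$. So $\widehat E_r=O(x_r^3)$. For $|y|\le x_r$, Cauchy's estimates give
\[
 E_r'(y)=2x_{r-1}(y-x_r)+O(\tau x_rx_{r-1}),\qquad \widehat E_r'(y)=O(\tau x_rx_{r-1}).
\]
Up to the order of the channels, the reduced function is the positive semidefinite matrix $\mathsf T\diag(h-E_r,h-\widehat E_r)\mathsf T$. Hence $\sigma_r\le9h$, with equality at $x_r$. So a maximizer $y$ exists and satisfies $|y|\le x_r$. The leading eigenvector at $y$ is $(1,1)^T/\sqrt2+O(\tau)$, and stationarity gives
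\[
 -2y=\theta E_r'(y)+(1-\theta)\widehat E_r'(y),\qquad\theta=\tfrac12+O(\tau).
\]
This proves \eqref{eq:slow}. It follows that $\ell_r:=\log(1/x_r)$ is comparable to $\phi^r$.

\emph{Part 3: The remaining conditions.} By \eqref{eq:slow}, $\sum_{k=1}^{r-2}\ell_k=\ell_r+O_\tau(r)$. Therefore
\[
 \log(1/v_r^2)=2\ell_r-3\ell_{r-1}+O_\tau(r)=\ell_{r-4}+O_\tau(r),
\]
and so $x_{r-4}\le v_r\le\tau$ for large $r$. Hence $\Lambda$ has bounded coefficients, and $\Lambda$ and $\mathsf J$ have bounded inverses for $|z|\le2\tau$. The two $r\times r$ blocks of $\widetilde D_r$ have norm at most $K_\tau$. At $x_{r+1}$ their determinants are at least $\tau\min\{1,g_r\}/4$. Thus $\log\kappa_r=O_\tau(\phi^r)$.

It remains to verify (R). Each reduced function is analytic on $[-\tau,\tau]$, so only large $r$ matter. Let $|z|\le2\tau$. By \eqref{eq:Gamma}, $\sup|\Gamma_r|\le K\tau^6+(3\tau)^4\sup|\Gamma_{r-2}|$, so eventually $|\Gamma_r|\le1$. Then $\widehat E_r$ is holomorphic and uniformly bounded on this disc, which bounds its derivatives on $[-\tau,\tau]$. A second use of \eqref{eq:Gamma} gives
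\[
 |\Gamma_{r-2}|\le K(|z|+x_{r-3})^4\le K\tau^2(|z|+v_r)^2 .
\]
Now suppose also that $|\Imag z|\le(|\Real z|+x_{r-1})/4$. Then $|\gamma_r|\ge(|z|+x_{r-1})^4(|z|+v_r)^2/K$. Hence $|\Gamma_r|\ge|\gamma_r|/2$, and
\[
 |E_r|\le K\,\frac{|\pi_{r-2}(z)|^2}{(|z|+v_r)^2}\le K(|z|+x_{r-1})^3 .
\]
The last step uses $|\pi_{r-2}|^2\le Kv_r^2x_{r-1}^3(1+|z|/x_{r-2})^2$ if $|z|\le x_{r-3}$, and $|\pi_{r-2}|^2\le16|z|^4(|z|+x_{r-4})^2$ otherwise. For $t\in[-\tau,\tau]$, this bound holds on the disc of radius $(|t|+x_{r-1})/8$ about $t$. Cauchy's estimates give $|E_r^{(j)}(t)|\le K$ for $j\le3$, which proves (R).
\end{proof}

\section{Concluding Remarks}
We have determined the worst-case R-order of the greedy subspace method for runs that satisfy (R) and converge to a nondegenerate maximizer. It is $1+\sqrt2$ for single-input single-output descriptor systems, and $(1+\sqrt5)/2$ over all functions $CD^{-1}B$. If the factors and $D^{-1}$ are analytic at the maximizer, the order can fall below $1+\sqrt2$ only through doubly exponentially large projected inverses. Their norms $\kappa_r$ involve only small matrices and can be monitored during a run.

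As in \cite{ABMSV}, convergence to the maximizer is an assumption. We have not decided whether (R) alone gives an order above $(1+\sqrt5)/2$ for descriptor systems with several inputs or outputs, or for scalar functions with a general middle factor.

\end{document}
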